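# A Short Proof that the Coverage Set Algorithm Is Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

The coverage set algorithm of Becker, Zilberstein, Lesser, and Goldman plans for cooperating agents that move independently and are linked only by rewards for combinations of events. Their main theorem says that the algorithm returns an optimal joint policy. We give a short, self-contained proof in their setting: finite local processes with finite policy values, events that occur at most once, and an exact single-agent solver. The only geometry is one classical step from linear programming, which is to follow a ray until it meets a hyperplane. The proof needs no subdivision of the parameter space, no theorem about polyhedra or convex functions, and no equilibrium argument. It allows arbitrary ties, degenerate intersections, and any number of agents.

## 1. Introduction

Planning for a team is much harder than planning for one agent. Finite-horizon decentralized Markov decision processes (DEC-MDPs) are NEXP-complete already for two agents (Bernstein, Givan, Immerman, & Zilberstein, 2002), so exact methods often rely on special structure. Becker, Zilberstein, Lesser, and Goldman (2004) studied one such structure, transition independence, and solved it with the coverage set algorithm. The subject of this paper is their main result, Theorem 4, which states that the algorithm is optimal.

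The algorithm solves a single-agent problem at finitely many points of a continuous parameter space, and the difficulty is to show that these points suffice. Becker et al. divide the space into polyhedra and propagate optimality from corners to segments, faces, and interiors. They then argue through Nash equilibria. Petrik and Zilberstein (2009) recast the two-agent problem as a bilinear program and obtained a faster algorithm that selects its points differently. Our concern is the original algorithm.

Similar searches appear in other areas. Eisner and Severance (1976) treated a single parameter. Cheng's (1988) linear support algorithm rests on the fact that the error of a partial value function is largest at a corner of one of its linear regions. Roijers, Whiteson, and Oliehoek (2015) and Alegre, Bazzan, Roijers, Nowé, and da Silva (2023) use that fact for multi-objective problems.

Another relative is the dual variant of Benson's algorithm (Ehrgott, Löhne, & Shao, 2012), whose approach Nemesch, Ruzika, Thielen, and Wittmann (2026) apply to general parametric problems. The briefest correctness arguments we know belong to this family (Ciripoi, Löhne, & Weißing, 2018; Csirmaz, 2018). They are brief because they invoke the representation theory of polyhedra, which contains the difficulty.

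In contrast, we follow a single point at which a missing policy would be better than all known ones, and move it to a point that the algorithm has tested. The move is borrowed from the textbook proof that linear programs have basic optimal solutions (Bertsimas & Tsitsiklis, 1997, Chapter 2). Neither the move nor the principle that corners suffice is new. The contribution is a complete proof of the theorem in which that move replaces all the other geometry.

### 1.1 Problem Description

Consider two rovers working out of contact with each other. Each earns rewards for its own work, and the team receives a bonus or a penalty when both visit certain sites. To plan well, the first rover needs only the probabilities that the second visits those sites. The algorithm builds a list of policies for the first rover, intended to contain a best policy for every vector of probabilities. It then computes a best reply to each listed policy and keeps the best pair.

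Section 2 defines the model. Section 3 describes the algorithm and proves the theorem, first for two agents and then for $n$. Section 4 compares the proof with earlier ones, and Section 5 concludes.

## 2. Formal Problem Description

We use the model of Becker et al. (2004, Section 2.1).

**Definition 1** *Each agent $i\in\{1,\dots,n\}$ has a* **local MDP** *with finitely many states and actions, an initial state, and a reward $R_i(e)$ for each transition $e=(s,a,s')$. A* **policy** *$\pi$ for agent $i$ maps its states to actions. Its* **local value** *is*

$$V(\pi)=\sum_{v\ge 0}\mathbb{E}_\pi[R_i(e_v)],$$

*where $e_v$ is the transition made at step $v$.*

Each agent thus has finitely many policies. As is implicit in the original model, the series is assumed to converge for each of them. This is automatic with a finite horizon.

### 2.1 Joint Reward Structure

**Definition 2** *A* **proper event** *for an agent is a set $E$ of its transitions such that, in every execution, $e_v\in E$ for at most one step $v$. The event* **occurs** *if there is such a step.*

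The possibilities for different steps are disjoint, so the probability that $E$ occurs is

$$P(E\mid\pi)=\sum_{v\ge0}P(e_v\in E\mid\pi). \tag{1}$$

**Definition 3** *A* **joint reward structure** *is a finite list of constraints. Constraint $k$ consists of a set $G_k$ of agents, a proper event $E_k^i$ for each $i\in G_k$, and a real number $c_k$. The* **global value** *of a joint policy is*

$$GV(\pi_1,\dots,\pi_n)=\sum_i V(\pi_i)+\sum_k c_k\prod_{i\in G_k}P(E_k^i\mid\pi_i).$$

*A joint policy is* **optimal** *if it maximizes $GV$.*

That is, $c_k$ is paid when every participant in constraint $k$ does its part. It may have either sign.

### 2.2 Example

Two rovers each make one decision, *collect* or *skip*. Collecting is free for rover 1 and costs rover 2 one unit. A single constraint pays one unit if both collect. The pair (*skip*, *collect*) has global value $-1$, and the other three pairs are optimal with value $0$. We return to these ties in Section 4.

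## 3. Coverage Set Algorithm

The proof has three parts, matching those of the algorithm:

1. With the other agents fixed, the value of a policy is an affine function of a parameter vector.
2. An affine function that beats all known policies somewhere also beats them at a point that the algorithm tests.
3. Any joint policy can therefore be exchanged, without loss, for one that the algorithm examines.

Figure 1 gives the two-agent algorithm. Its notation and subroutines are defined below.

```
function CSA
    for each π in COVERAGE-SET(1)
        form the candidate (π, SOLVE(2, y²(π)))
    return a candidate with the largest GV

function COVERAGE-SET(i)
    C ← ∅
    repeat
        N ← ∅
        for each x in INTERSECT(C)
            π ← SOLVE(i, x)
            if no member of C ∪ N has the same plane as π
                then add π to N
        C ← C ∪ N
    until N = ∅
    return C
```

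*Figure 1: The coverage set algorithm of Becker et al. (2004).*

### 3.1 Turning Policies into Planes

Fix an agent $i$ that takes part in $d$ constraints. Its **parameter space** is $[0,1]^d$, with one coordinate for each of them. Sums over $k$ in this subsection run over these constraints.

**Definition 4** *The* **augmented MDP** *of agent $i$ at $x\in\mathbb{R}^d$ is its local MDP with the reward $R_i(e)+\sum_k c_kx_k\mathbf{1}[e\in E_k^i]$.*

By Equation 1, the value of a policy $\pi$ in this MDP is

$$L_\pi(x)=V(\pi)+\sum_k c_kP(E_k^i\mid\pi)\,x_k .$$

This affine function is the **plane** of $\pi$. The exact solver SOLVE$(i,x)$ returns a policy that maximizes $L_\pi(x)$, breaking ties in any way.

The policies of the other agents determine a point $y^i\in[0,1]^d$, with coordinates

$$y^i_k=\prod_{j\in G_k\setminus\{i\}}P(E_k^j\mid\pi_j).$$

For two agents we write $y^1(\pi_2)$ and $y^2(\pi_1)$. Collecting the terms of $GV$ that involve $\pi_i$ gives

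$$GV(\pi_1,\dots,\pi_n)=L_{\pi_i}(y^i)+\text{terms that do not depend on }\pi_i. \tag{2}$$

### 3.2 Reaching an Intersection Point

Let $C$ be a nonempty set of policies for agent $i$. A point $(x,t)\in\mathbb{R}^{d+1}$ lies over the parameter space, and on or above all planes of $C$, when

$$x_k\ge0,\qquad 1-x_k\ge0,\qquad t-L_\pi(x)\ge0\qquad\text{for all }k\text{ and all }\pi\in C. \tag{3}$$

We call the left sides **slacks**, and their zero sets the **known hyperplanes**.

**Definition 5** *A* **visible intersection** *of $C$ is a point that satisfies (3) and is the only common point of some $d+1$ known hyperplanes.*

INTERSECT$(\emptyset)$ returns the corners of the parameter space. For nonempty $C$, INTERSECT$(C)$ intersects the known hyperplanes and returns the $x$-parts of the finitely many resulting points. It may discard points outside the parameter space or below a known plane. Whether or not it does so, every visible intersection is tested.

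**Lemma 1** *Let $C$ be nonempty and let $L$ be an affine function. If $L(y)>\max_{\pi\in C}L_\pi(y)$ for some $y\in[0,1]^d$, then $L(x)>t$ for some visible intersection $(x,t)$ of $C$.*

**Proof.** Let $W$ be the set of points that satisfy (3) and $L(x)-t>0$. It contains $(y,\max_{\pi\in C}L_\pi(y))$. It is bounded, because $x$ lies in the cube and $t$ lies between two affine functions of $x$.

Suppose that an affine subspace $F$ of positive dimension meets $W$. From a point of $F\cap W$, follow a ray in $F$ along which $L(x)-t$ does not decrease; one of any two opposite rays will do. The ray must leave the bounded set $W$, so some slack strictly decreases along it. Stop at the first moment, possibly the start, when a strictly decreasing slack equals zero. The point reached is still in $W$, and it lies on a known hyperplane $H$ that does not contain the ray. Hence $F\cap H$ meets $W$ and has dimension $\dim F-1$.

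Begin with $F=\mathbb{R}^{d+1}$ and take this step $d+1$ times. We obtain $d+1$ known hyperplanes whose intersection is a single point, and that point is in $W$. □

### 3.3 Selecting an Optimal Joint Policy

**Theorem 1** (Becker et al., 2004, Theorem 4) *For every two-agent problem of Section 2, the coverage set algorithm with an exact solver terminates and returns an optimal joint policy, however ties are broken.*

**Proof.**

1. **Termination.** Every round but the last adds a new policy to $C$, and there are finitely many policies. The first round makes $C$ nonempty.

2. **Coverage.** Let $C$ be the returned set and let $\sigma$ be any policy of the same agent. At each visible intersection $(x,t)$ of $C$, the last round found a maximizing policy whose plane was already known. Hence $L_\sigma(x)\le\max_{\pi\in C}L_\pi(x)\le t$. By Lemma 1,

$$L_\sigma(y)\le\max_{\pi\in C}L_\pi(y)\qquad\text{for all }y\in[0,1]^d. \tag{4}$$

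3. **Exchange.** Let $(\sigma_1,\sigma_2)$ be any joint policy. By (4), some $\pi_1\in C$ is at least as good as $\sigma_1$ at the point $y^1(\sigma_2)$. Let $(\pi_1,\pi_2)$ be the candidate formed from it, so that $\pi_2$ is at least as good as $\sigma_2$ at $y^2(\pi_1)$. Two uses of Equation 2 give

$$GV(\sigma_1,\sigma_2)\le GV(\pi_1,\sigma_2)\le GV(\pi_1,\pi_2).$$

The best candidate is therefore optimal. □

Becker et al. also describe admitting a plane only when it improves on the known planes at the tested point, and generating the points one at a time. The proof covers both variants. It uses only that admitted policies are new, and that at termination no policy improves on $C$ at a visible intersection.

The competing policies $\sigma_i$ may even depend on local histories and use private randomness, provided SOLVE is optimal among such policies. Backward induction has this property for a finite horizon with time in the state (Puterman, 1994, Chapter 4). In that case the same proof shows that restricting the team to state-based policies loses nothing.

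### 3.4 Extension to $n$ Agents

The $n$-agent algorithm (Becker et al., 2004, Section 3.5) chooses a set $B$ of agents such that each constraint has at most one participant outside $B$. It computes $C_i=\text{COVERAGE-SET}(i)$ for each $i\in B$.

For $j\notin B$, the point $y^j$ depends only on the policies of agents in $B$. Each combination in $\prod_{i\in B}C_i$ is therefore completed to a candidate by giving every $j\notin B$ the policy SOLVE$(j,y^j)$. The best candidate is returned.

**Theorem 2** *For every problem of Section 2 and every such set $B$, the $n$-agent algorithm with an exact solver terminates and returns an optimal joint policy.*

**Proof.** Steps 1 and 2 above concern one agent and apply unchanged. Start from any joint policy. For each $i\in B$ in turn, use (4) to replace its policy by a member of $C_i$ that is at least as good at the current $y^i$. Then give each $j\notin B$ in turn the policy that the algorithm computed for the resulting combination. These last replacements change none of the points $y^j$ with $j\notin B$. By Equation 2, no replacement lowers $GV$, and the final joint policy is a candidate. □

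## 4. Comparison with Earlier Proofs

Each earlier argument passes from the tested points to the whole parameter space. Table 1 lists what it needs for this passage when applied to the coverage set algorithm.

| Argument | What it proves or imports |
|---|---|
| Becker et al. (2004) | The tested points are the corners of a subdivision into polyhedra. Optimality extends along segments. It then extends to polyhedra, by induction on faces. |
| Linear support (Cheng, 1988; Roijers et al., 2015) | The linear regions are polytopes on which the error is convex. A convex function on a polytope is maximized at an extreme point. Extreme points of regions are tested intersections. |
| Dual Benson (e.g., Ciripoi et al., 2018, Theorem 15) | A polyhedron containing no line is the convex hull of its vertices plus its recession cone. For (3), that cone is the vertical ray. Vertices are tested intersections. |
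| This paper | A ray cannot stay in a bounded set. The zero set of a nonconstant affine function has codimension one. |

*Table 1: The geometry behind four proofs.*

The first three arguments share two stages. They show that extreme points control a region, and they identify extreme points with solutions of the linear systems that the algorithm solves. Lemma 1 constructs such a system directly, one equation at each step, so extreme points never enter.

Lemma 1 is also an immediate consequence of the vertex theorem of linear programming, so the saving appears when proofs are counted together with what they import. Our argument is somewhat shorter than the usual proof of that theorem as well. The inequality $t<L(x)$, which says that a policy has been missed, also makes $W$ bounded. Level directions and unbounded rays then need no separate treatment, and no optimum has to be shown to exist.

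The exchange step removes the original detour through Nash equilibria, and it repairs a small inaccuracy. Step 3 of the original proof asserts that the candidates include all equilibria, which can fail under ties. In Section 2.2, the planes of rover 1 are $L_{\mathit{skip}}(x)=0$ and $L_{\mathit{collect}}(x)=x$. If SOLVE prefers *collect* at $x=0$, then $C=\{\mathit{collect}\}$. The pair (*skip*, *skip*) is optimal, and hence an equilibrium, but it is never examined. The theorem is unaffected, because an equally good pair is examined.

## 5. Conclusion

The optimality of the coverage set algorithm follows from two observations. A point at which the known policies can be beaten moves, in $d+1$ straight steps, to a tested point at which they can still be beaten. Once no such point remains, the agents can exchange their policies one at a time for those of a candidate, without lowering the global value. Neither observation depends on general position, on a tie-breaking rule, or on the number of agents.
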